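# Sharp Limits of Kernel Balancing for Monotone Sobolev Incentive Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual estimators often control selection bias with a kernel dependence penalty (HSIC), whose weight $\kappa$ must be large enough to dominate an integral probability metric (IPM). Lopez et al. (2020) asked how much is saved when the response increases with the incentive. We answer this for squared loss, $K$ ordered actions, and responses that lie, for each action, in the unit ball of the Sobolev space $H^s$ on the $d$-dimensional torus, $s>d/2$. Over all kernels bounded by one, the smallest valid $\kappa^2$ has order $K$ without monotonicity. With monotonicity, it has order $K^{(3d-2s)/(d+2s)}$ if $s<3d/2$, $\log^3K$ if $s=3d/2$, and $\log^2K$ if $s>3d/2$. For $s<3d/2$, the same exponent governs the minimax rate for estimating the selection bias uniformly over the model, by any method. On uniformly randomized logs, every valid plug-in HSIC penalty exceeds the plug-in monotone IPM, in mean square, by a factor unbounded in $K$.

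## 1 Introduction

Logged marketing data reveal how each customer responded to one incentive, chosen by an earlier policy. A model that fits these logs can still predict poorly when incentives are assigned differently. Balancing methods bound this selection bias by an IPM and penalize a tractable upper bound on it (Shalit, Johansson and Sontag 2017).

Lopez et al. (2020) apply this approach to ordered incentives with a monotone response. Their Proposition 4 states that $\mathrm{IPM}\le\kappa\,\mathrm{HSIC}$ when all losses lie in a ball of radius $\kappa$ in a product reproducing kernel Hilbert space (RKHS). They suggest that monotonicity permits less regularization or weaker kernels, and pose the size of this gain as an open problem.

We determine the gain up to constants for squared loss and responses that are $H^s$-smooth in $d$ customer features. Monotonicity always helps, but the dependence on the number of actions stays polynomial until $s$ reaches $3d/2$. This is three times the smoothness at which the model fits in an RKHS with bounded kernel. The lower bound rests on a long increasing chain of functions in a Sobolev ball, along which the response rises for one small group of customers at a time.

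After reviewing related work and the balancing bound, we introduce the model and find the optimal weight. We then study the choice of kernel, arbitrary estimators of the selection bias, and randomized logs. The proofs are in the appendices.

## 2 Related Work

**Balancing with many treatments.** Shalit, Johansson and Sontag (2017) treat two actions. Lopez et al. (2020) handle more by using the HSIC of Gretton et al. (2005), and select its weight by cross-validation. Liang, Chi and Zhang (2026) estimate the weight from data, and note that the empirical HSIC has deviations of order $n^{-1/2}$ regardless of $K$. These works do not determine the smallest weight for which the bound holds. We show that the dependence on $K$ reappears there.

**Embeddings into an RKHS.** Schölpple and Steinwart (2023) determine, outside some limiting cases, which classical smoothness spaces embed in an RKHS with bounded kernel. Like theirs, our lower bounds use random signs. Our model embeds for every finite $K$, so the question is how the radius grows under a pointwise order constraint.

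**Factorization norms.** Without customer features, the embedding problem reduces to the $\gamma_2$ norm of the triangular all-ones matrix, which has order $\log K$ (Kwapień and Pełczyński 1970; Matoušek, Nikolov and Talwar 2020). This classical fact accounts for our $\log^2K$ regime. We borrow its Hilbert-transform test vectors, and the binary-tree factorization used in private counting (Dwork et al. 2010). We also use the Fourier argument of Nash (1958), and nested boxes in the spirit of Whitney (1935). To our knowledge, the threshold $3d/2$ and the other two regimes are new.

## 3 Background: Balancing with a Kernel Penalty

Customers have features $x$, and a logging policy $\rho(y\mid x)$ chooses actions in $[K]=\{1,\dots,K\}$, with $K\ge3$. The *source domain* $\mathcal D_S$ is the law of $(x,y)$. The *target domain* $\mathcal D_T$ is the product of its marginals. Given a model $\mathcal G$ and a true response $f\in\mathcal G$, put $\ell_g=(g-f)^2$. The selection bias and the IPM are

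$$B(g)=\int\ell_g\,d(\mathcal D_T-\mathcal D_S),\qquad \mathrm{IPM}=\sup_{g\in\mathcal G}|B(g)|.$$

A *kernel* is given by a measurable feature map $\Theta(x,y)$ into a separable Hilbert space, normalized so that $\|\Theta\|\le1$. A weight $\kappa$ is *valid* if, for every source domain,

$$\mathrm{IPM}\le\kappa\,\Big\|\int\Theta\,d(\mathcal D_S-\mathcal D_T)\Big\|.\tag{1}$$

For a *product kernel*, $\Theta=\Phi(x)\otimes\Psi(y)$, the norm in (1) is the HSIC, which we take unsquared. If all the $\ell_g$ lie in the RKHS ball of radius $\kappa$, then $\kappa$ is valid by Cauchy–Schwarz. This is the bound of Lopez et al. A representation $\Lambda$ replaces $\Phi$ by $\Phi\circ\Lambda$, so for a given model a lower bound over all kernels covers all representations.

## 4 Monotone Sobolev Responses

Features lie in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\|u\|_{H^s}^2=\sum_{\xi\in\mathbb Z^d}\langle\xi\rangle^{2s}|\hat u(\xi)|^2$. Fix $s>d/2$.

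**Assumption 1** (*Smoothness*). The response $g$ takes values in $[0,1]$. For every $y$, the function $g(\cdot,y)$ is continuous and $\|g(\cdot,y)\|_{H^s}\le1$.

**Assumption 2** (*Monotonicity*). For every $x$, the function $g(x,\cdot)$ is nondecreasing.

Let $\mathcal F$ be the class satisfying Assumption 1, and $\mathcal F_m$ the class satisfying both. Every result below holds for each fixed true response $f$ in the model. The constants $c,C$, and those implied by $\asymp$, depend only on $d$ and the smoothness indices.

**Example 1** (*A moving front*). The following informal picture explains the exponent. Take $d=s=1$. A ramp of height $a$ and width $a^2$ has $H^1$ norm of order one. Let each increase of the incentive advance the ramp by its own width. After $a^{-2}$ steps every customer's response has risen by $a$, and this sweep can be repeated $1/a$ times. Thus $K\approx a^{-3}$ actions accommodate order $K$ separate changes of height $a$, each of which can be delayed independently. An RKHS ball containing all these responses needs squared radius of order $Ka^2=K^{1/3}$.

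When $d\ge2$, a flat front has a much larger norm than a single bump of the same height and width. Lemma 3 builds a sweep whose norm is that of a single bump, up to a constant.

## 5 The Cost of Balancing a Monotone Model

### 5.1 The smallest valid weight

Define

$$\gamma=\frac{3d-2s}{d+2s},\qquad K_{\rm eff}=\begin{cases}K^\gamma,&d/2<s<3d/2,\\ \log^3K,&s=3d/2,\\ \log^2K,&s>3d/2.\end{cases}$$

**Proposition 1.** *Let $\mathcal G=\mathcal F_m$.*

1. *There is a product kernel whose RKHS ball of squared radius $CK_{\rm eff}$ contains every $\ell_g$.*
2. *For every kernel, every valid weight satisfies $\kappa^2\ge cK_{\rm eff}$. For any $\epsilon>0$, this remains true if (1) is required only for source domains with uniform marginals and $|K\rho-1|\le\epsilon$.*

*For $\mathcal G=\mathcal F$, both statements hold with $K$ in place of $K_{\rm eff}$.*

*Proof.* See Appendix B. ∎

Strong overlap therefore does not lower the weight. Moreover, for the monotone model with the continuous action set $[0,1]$, no kernel has a finite valid weight. To see this, restrict to $K$ actions and let $K\to\infty$.

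### 5.2 Choosing the kernel on customers

For $t>d/2$, let $k_t$ be the reproducing kernel of $H^t$, rescaled to have unit diagonal. This is a periodic Matérn kernel. A larger $t$ gives a weaker measure of dependence.

**Proposition 2.** *Let $\mathcal G=\mathcal F_m$ and $\theta(t)=(4t-2s+d)/(2s+d)$. Among products of $k_t$ with an arbitrary kernel on actions, the infimum of the valid weights satisfies*

$$\kappa^2\asymp\begin{cases}\log^2K,&\theta(t)\le0,\\ K^{\theta(t)},&0<\theta(t)\le1.\end{cases}$$

*If $\theta(t)>1$, that is, if $t>s$, no finite weight is valid.*

*Proof.* See Appendix C. ∎

The kernel matched to the model has $t=s$ and gives $\kappa^2\asymp K$, the same order as without monotonicity. Within this family, any gain in order requires a stronger kernel on customers.

### 5.3 Estimating the selection bias by any method

Suppose we know $f$ and observe $n$ independent pairs from $\mathcal D_S$. Rewards with a known conditional law would add no information. Consider the minimax risk

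$$R_n(\mathcal G)=\inf_{\hat B}\ \sup_{\mathcal D_S}\ \mathbb E\sup_{g\in\mathcal G}|\hat B(g)-B(g)|.$$

**Proposition 3.** *For all $n\ge1$, $R_n(\mathcal F)\asymp\sqrt{\min(K,n)/n}$, and*

$$R_n(\mathcal F_m)\asymp\begin{cases}\sqrt{\min(K,n)^\gamma/n},&d/2<s<3d/2,\\ n^{-1/2},&s>3d/2.\end{cases}$$

*The plug-in estimator attains these rates. The lower bounds hold even with uniform features and $\rho\ge1/(2K)$.*

*Proof.* See Appendix D. ∎

The exponent $\gamma$ is thus a property of the model, and is not caused by the use of kernels.

### 5.4 Randomized logs

Let $\nu$ be the uniform law on $\mathbb T^d\times[K]$. When $\mathcal D_S=\nu$ the IPM is zero, so any empirical penalty is sampling noise. Define $\widehat{\mathrm{IPM}}$ and $\widehat{\mathrm{HSIC}}$ by using the empirical law as the source domain. The square of the latter is the usual V-statistic, which Lopez et al. compute on minibatches.

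**Proposition 4.** *Let $\mathcal G=\mathcal F_m$, $\mathcal D_S=\nu$ and $n\ge2$. Every product kernel with a valid weight satisfies*

$$\mathbb E\big[(\kappa\,\widehat{\mathrm{HSIC}})^2\big]\ge cK_{\rm eff}/n.$$

*In contrast,*

$$\mathbb E\big[\widehat{\mathrm{IPM}}^2\big]\le\frac Cn\times\begin{cases}K^{d/s-1},&s<d,\\ \log^2K,&s=d,\\ 1,&s>d.\end{cases}$$

*Proof.* See Appendix E. ∎

Since $d/s-1<\gamma$, the gap is polynomial in $K$ whenever $s<3d/2$. For $d<s<3d/2$, a batch size independent of $K$ makes the plug-in IPM small in mean square. Every valid plug-in HSIC penalty needs a batch size of order at least $K^\gamma$.

## 6 Discussion

For Sobolev responses and squared loss, monotonicity replaces $K$ by $K_{\rm eff}$ in the optimal squared balancing weight. No choice of kernel or representation improves this order.

These results concern weights that guarantee (1), and a smaller weight may predict well on a particular dataset. Proposition 4 concerns plug-in penalties and does not cover debiased statistics. Proposition 3 concerns the whole function $B$, whose supremum might be easier to estimate. It also omits $s=3d/2$, where our arguments leave a logarithmic gap.

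## References

- Dwork, C.; Naor, M.; Pitassi, T.; and Rothblum, G. 2010. Differential privacy under continual observation. *STOC*.
- Giné, E., and Nickl, R. 2016. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.
- Gretton, A.; Bousquet, O.; Smola, A.; and Schölkopf, B. 2005. Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*.
- Kwapień, S., and Pełczyński, A. 1970. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
- Liang, W.; Chi, H.; and Zhang, Z. 2026. Causal representation learning with optimal compression under complex treatments. arXiv:2603.11907.
- Lopez, R.; Li, C.; Yan, X.; Xiong, J.; Jordan, M. I.; Qi, Y.; and Song, L. 2020. Cost-effective incentive allocation via structured counterfactual inference. *AAAI*. arXiv:1902.02495.
- Matoušek, J.; Nikolov, A.; and Talwar, K. 2020. Factorization norms and hereditary discrepancy. *IMRN*. arXiv:1408.1376.
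- Nash, J. 1958. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80.
- Schölpple, M., and Steinwart, I. 2023. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711.
- Shalit, U.; Johansson, F.; and Sontag, D. 2017. Estimating individual treatment effect: generalization bounds and algorithms. *ICML*.
- Tsybakov, A. 2009. *Introduction to Nonparametric Estimation*. Springer.
- Whitney, H. 1935. A function not constant on a connected set of critical points. *Duke Math. J.* 1.

## Appendix A: The Geometry of the Model

Put $\alpha=s-d/2$ and $D=d+\alpha$. Then

$$2s=D+\alpha,\qquad\gamma=(d-\alpha)/D,\qquad\theta(t)=(2t-\alpha)/D,$$

and $s=3d/2$ corresponds to $\alpha=d$. For a signed measure $\mu$, write $\|\mu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\int g\,d\mu|$.

### A.1 From losses to responses

**Lemma 1.** *Let $\mathcal G\in\{\mathcal F,\mathcal F_m\}$ and $f\in\mathcal G$. Each $\ell_g$ is a linear combination of three members of $\mathcal G$ with coefficients bounded by $C$. For every finite signed measure $\mu$,*

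$$\tfrac18\|\mu\|_{\mathcal G}\le\sup_{g\in\mathcal G}\Big|\int\ell_g\,d\mu\Big|\le C\|\mu\|_{\mathcal G}.$$

*Proof.* Since $s>d/2$, the space $H^s$ is an algebra: $\|uv\|_{H^s}\le C_0\|u\|_{H^s}\|v\|_{H^s}$ with $C_0\ge1$. Products of nonnegative nondecreasing functions are nondecreasing. Hence $g^2/C_0$, $fg/C_0$ and $f^2/C_0$ belong to $\mathcal G$, which proves the first claim and the upper bound. The lower bound follows from

$$g/2=\ell_{(g+1)/2}-\ell_{g/2}-\ell_{1/2}+\ell_0,$$

where all four subscripts belong to $\mathcal G$. ∎

### A.2 Dyadic increments

Let $J=\lceil\log_2K\rceil$. For $0\le j\le J$, let $\mathcal I_j$ be the partition of $[2^J]$ into $2^j$ equal intervals. The next lemma holds for all $K\ge1$.

**Lemma 2.** *Every $g\in\mathcal F_m$ can be written as $g(x,y)=\sum_{j=0}^J\sum_{I\in\mathcal I_j}\delta_I(x)1_I(y)$, where $\delta_I\ge0$, $\|\delta_I\|_{H^s}\le2$, and the masses $m_I=\int\delta_I$ satisfy $\sum_{I\in\mathcal I_j}m_I\le1$. For $0\le t\le s$,*

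$$\|\delta_I\|_{H^t}^2\le Cm_I^{1-\theta(t)},\qquad\sum_{I\in\mathcal I_j}\|\delta_I\|_{H^t}^2\le C2^{j\max(\theta(t),0)}.\tag{2}$$

*Proof.* Extend $g$ to $[2^J]$ by repeating the last action. At the root, set $\delta_I=g(\cdot,1)$. If $I$ has parent $I'$, set $\delta_I=g(\cdot,\min I)-g(\cdot,\min I')$. The sum telescopes. At each level the increments cover disjoint ranges of actions, so they sum to at most one.

Suppose $m_I>0$, the other case being trivial. Positivity gives $|\hat\delta_I(\xi)|\le m_I$. Splitting the Fourier series at $\langle\xi\rangle=r\ge1$ yields

$$\|\delta_I\|_{H^t}^2\le Cr^{2t+d}m_I^2+4r^{2t-2s}.$$

The choice $r=m_I^{-1/D}$ proves the first bound. The second follows by concavity if $\theta(t)\in[0,1]$, and from $m_I\le1$ if $\theta(t)<0$. ∎

### A.3 A long increasing chain

Fix a nonzero smooth $\phi$ supported in $(0,1/2)^d$, with $0\le\phi\le1$. For a cube $Q=x_Q+[0,w)^d$, write $\phi_Q(x)=\phi((x-x_Q)/w)$, and rescale other functions in the same way.

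**Lemma 3.** *There is a constant $c_0>0$ with the following property. Let $i\ge0$, $w=2^{-i}$, $a=c_0w^\alpha$ and $S=\lfloor w^{-\alpha}\rfloor$. There are $M\asymp w^{-d}$ distinct dyadic cubes of side $w$, a list $Q_1,\dots,Q_{N_i}$ containing each exactly $S$ times, and smooth functions $G_1,\dots,G_{N_i+1}$ with values in $[0,1]$, such that*

$$G_b+a\phi_{Q_b}\le G_{b+1}\qquad(1\le b\le N_i).$$

*All the functions $G_b$ and $G_b+a\phi_{Q_b}$ have $H^s$ norm at most one. The length $N_i=MS$ satisfies $c2^{iD}\le N_i\le2^{iD}$.*

*Proof.* Suppose a smooth $\chi$ is supported in a cube of side $r\le1$ and satisfies $|\partial^\beta\chi|\le C_\beta p^{-|\beta|}$ for all $\beta$, where $p\le1$. Then

$$\|\chi\|_{H^t}\le C_t\,r^{d/2}p^{-t}\qquad(t\ge0).\tag{3}$$

For integer $t$ this follows by integration. Hölder's inequality on the Fourier side gives the other values.

*Nested boxes.* Define integers

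$$p_h=\lceil2^{h(1-\alpha/(2s))}\rceil,\qquad r_0=1,\qquad r_h=2r_{h-1}+2p_h.$$

Since $\sum_hp_h2^{-h}<\infty$, we have $2^h\le r_h\le C2^h$. A box of generation $h$ is a cube of side $wr_h$. For $h\ge1$, its *core* is the concentric cube of side $2wr_{h-1}$. The core splits into $2^d$ boxes of generation $h-1$, the children of the box.

Let $H$ be the largest index with $wr_H\le1$, and take $[0,wr_H)^d$ as the root. Its $M=2^{Hd}\asymp w^{-d}$ leaves are dyadic cubes of side $w$. Number them $Q_1,\dots,Q_M$ in depth-first order.

For a leaf $E$, put $\chi_E=\phi_E$. For a box $E$ of generation $h\ge1$, choose a smooth $\chi_E$ with values in $[0,1]$ that equals one on the core and is supported in the interior of $E$. The margin has width $wp_h$, so we can require $|\partial^\beta\chi_E|\le C_\beta(wp_h)^{-|\beta|}$. In both cases (3) gives

$$\|\chi_E\|_{H^s}\le C(w2^h)^{d/2}(wp_h)^{-s}\le Cw^{-\alpha}2^{-h\alpha/2}.\tag{4}$$

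*One sweep.* Call a box *complete at time $b$* if all its leaves are among $Q_1,\dots,Q_b$. Let $F_b$ be the sum of $\chi_E$ over the maximal complete boxes, with $F_0=0$. These boxes are disjoint, so $0\le F_b\le1$.

For $b<M$, the parent of each maximal complete box contains $Q_{b+1}$. There are therefore at most $2^d$ such boxes per generation. For $b=M$ there is only the root. Summing (4) over generations gives $\|F_b\|_{H^s}\le Cw^{-\alpha}$.

We claim that $F_{b-1}+\phi_{Q_b}\le F_b$. Let $E$ be the maximal complete box at time $b$ that contains $Q_b$. Outside $E$ nothing changes. If $E=Q_b$, equality holds. Otherwise, $Q_b$ and the previous maximal complete boxes inside $E$ are disjoint subsets of the core of $E$. Their functions sum to at most one there and vanish elsewhere, so the sum is at most $\chi_E$.

*Repeated sweeps.* For $0\le q<S$ and $1\le b\le M$, put $Q_{qM+b}=Q_b$ and $G_{qM+b}=a(q+F_{b-1})$. Put $G_{MS+1}=aS$. The chain inequality follows from the claim and $F_M\le1$. All values are at most $aS\le c_0$, and all norms are at most $a(S+Cw^{-\alpha})\le Cc_0$. It remains to choose $c_0$ small. ∎

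We turn the chain into responses as follows. Let $N\le N_i$, and let $W_1,\dots,W_N$ be consecutive intervals covering an initial segment of $[K]$. Given thresholds $z_b\in W_b$ and a set $A\subseteq[N]$, define

$$g(x,y)=G_b(x)+a\phi_{Q_b}(x)\,1\{b\in A,\ y>z_b\}\qquad(y\in W_b),\tag{5}$$

and set $g(\cdot,y)=G_{N+1}$ for the remaining actions. This function and its translates in $x$ belong to $\mathcal F_m$.

For $\mathcal F$ we use the *unordered version* of (5). It has $i=0$, $G_b=0$ and $Q_b=[0,1)^d$ for all $b$. Here $N$ is not limited by $N_0$, and $M=1$, $S=N$.

## Appendix B: Proof of Proposition 1

### B.1 Upper bound

By Lemma 1, it suffices to bound the RKHS norm of each $g\in\mathcal G$. For $\mathcal F$, the product of $k_s$ and $1\{y=y'\}$ gives $\|g\|^2=C\sum_y\|g(\cdot,y)\|_{H^s}^2\le CK$.

For $\mathcal F_m$, take positive weights $\lambda_0,\dots,\lambda_J$ summing to one, and use the action features $\Psi(y)=(\sqrt{\lambda_j}\,1_I(y))_{j,\,I\in\mathcal I_j}$. For any RKHS $\mathcal K$ on customers, Lemma 2 gives

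$$\|g\|^2\le\sum_j\lambda_j^{-1}\sum_{I\in\mathcal I_j}\|\delta_I\|_{\mathcal K}^2.\tag{6}$$

Choose $2t=\max\{\alpha,(\alpha+d)/2\}$, so that $\theta=\theta(t)\in[0,1)$. Set

$$\omega_\xi=\langle\xi\rangle^{2t}+K^{\theta-1}\langle\xi\rangle^{2s},\qquad Z=\sum_\xi\omega_\xi^{-1}.$$

The translation-invariant kernel with Fourier coefficients $1/(Z\omega_\xi)$ has unit diagonal and norm $\|u\|_{\mathcal K}^2=Z\sum_\xi\omega_\xi|\hat u(\xi)|^2$. By (2) and $2^j\le2K$,

$$\sum_{I\in\mathcal I_j}\|\delta_I\|_{\mathcal K}^2\le CZ(2^{j\theta}+K^{\theta-1}2^j)\le CZ2^{j\theta}.$$

Taking $\lambda_j\propto2^{j\theta/2}$ in (6) yields $\|g\|^2\le CZ(\sum_{j\le J}2^{j\theta/2})^2$.

The two terms of $\omega_\xi$ agree at $\langle\xi\rangle=R:=K^{1/D}$. Hence $Z\le\sum_{\langle\xi\rangle\le R}\langle\xi\rangle^{-2t}+CR^{d-2t}$, and there are three cases.

- If $\alpha<d$, then $2t<d$ and $\theta>0$. Thus $\|g\|^2\le CR^{d-2t}K^\theta=CK^\gamma$.
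- If $\alpha=d$, then $\theta=0$ and $Z\le C\log K$. Thus $\|g\|^2\le C\log^3K$.
- If $\alpha>d$, then $\theta=0$ and $Z\le C$. Thus $\|g\|^2\le C\log^2K$.

### B.2 Lower bound

Let $\bar\Theta$ be the orthogonal projection of $\Theta$, in $L^2(\nu)$, onto the functions whose averages over $x$ and over $y$ both vanish. Put $V=\int\|\bar\Theta\|^2d\nu\le1$.

Fix a bounded $\psi$ supported in $[0,1)^d$ with $\int\psi=0$ and $\int\phi\psi>0$. For dyadic cubes $Q$ of side $w=2^{-i}$, define

$$\Theta_Q(y)=w^{-d/2}\int\psi_Q(x)\bar\Theta(x,y)\,dx,\qquad\tau_i=\frac1K\sum_y\sum_Q\|\Theta_Q(y)\|^2.$$

**Lemma 4.** *Suppose (1) holds for $\mathcal F_m$ on the restricted domains of Proposition 1. If $1\le N\le\min(N_i,K/3)$, then*

$$\kappa^2\tau_i\ge c_\psi\,Nw^{2\alpha}\log^2(K/N).$$

*For the model $\mathcal F$, the same holds with $i=0$ and any $1\le N\le K/3$.*

*Proof.* Let $L=\lfloor K/(3N)\rfloor$, and take windows $W_b$ of length $3L$. Define $v(j)=1/(2j-1)$ for $-L<j\le L$, and $v(j)=0$ otherwise. Then

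$$\sum_jv(j)=0,\qquad\sum_{j>0}v(j)\ge\tfrac12\log(2L+1).$$

The Fourier transform of $v$ has modulus $2|\sum_{j=1}^L\sin((2j-1)\vartheta/2)/(2j-1)|$. These are partial Fourier sums of a square wave, so they are bounded uniformly in $L$ and $\vartheta$. By Plancherel, every finitely supported Hilbert-valued sequence $T$ satisfies

$$\sum_z\Big\|\sum_yv(y-z)T(y)\Big\|^2\le C\sum_y\|T(y)\|^2.\tag{7}$$

Independently, draw uniform signs $\sigma_b$, thresholds $z_b$ uniform in the middle third of $W_b$, and a shift $U$ uniform in $w\mathbb Z^d/\mathbb Z^d$. Put

$$u(x,y)=\sum_{b=1}^N\sigma_b\,\psi_{Q_b+U}(x)\,v(y-z_b).$$

The $b$th term is supported on $y\in W_b$. The function $u$ is bounded and both its marginal averages vanish. For small $\eta>0$, the domain $(1+\eta u)\nu$ is therefore among the restricted domains, and its target is $\nu$. Applying (1) and Lemma 1, and cancelling $\eta$, gives

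$$\|u\nu\|_{\mathcal G}\le8\kappa\,\Big\|\int u\bar\Theta\,d\nu\Big\|.\tag{8}$$

To bound the left side, use (5) translated by $U$, with $A$ the set of indices carrying the majority sign. Each $G_b$ contributes zero because $v$ sums to zero. For every realization we obtain

$$\|u\nu\|_{\mathcal G}\ge c_\psi\frac NK\,aw^d\log(2L+1).$$

On the right side, the signs remove the cross terms, and $Q_b+U$ is uniform over the $w^{-d}$ dyadic cubes. The windows are disjoint, so (7) gives

$$\mathbb E\Big\|\int u\bar\Theta\,d\nu\Big\|^2\le\frac{w^{2d}}{K^2L}\sum_Q\sum_z\Big\|\sum_yv(y-z)\Theta_Q(y)\Big\|^2\le\frac{Cw^{2d}\tau_i}{KL}.$$

Square (8) and take expectations. The claim follows from $NL\ge K/6$ and $(2L+1)^2\ge K/N$. For $\mathcal F$, use the unordered version of (5). ∎

Now let $\psi$ be the Haar function equal to $1$ on the half of the unit cube where $x_1<1/2$, and to $-1$ on the other half. The functions $w^{-d/2}\psi_Q$ are orthonormal over all cubes and all scales. Bessel's inequality gives $\sum_i\tau_i\le V$. Applying Lemma 4 with $N=N_i$ at each scale yields

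$$\kappa^2V\ge c\sum_{i\ge0:\ 3\cdot2^{iD}\le K}2^{i(d-\alpha)}\log^2(K2^{-iD})\ge cK_{\rm eff}.\tag{9}$$

For the last inequality, keep the last term if $\alpha<d$, and the first term if $\alpha>d$. If $\alpha=d$, there are order $\log K$ terms with $2^{iD}\le\sqrt K$, each of order $\log^2K$.

For $\mathcal F$, the choice $N=\lfloor K/3\rfloor$ gives $\kappa^2V\ge cK$. Since $V\le1$, the proof is complete. ∎

## Appendix C: Proof of Proposition 2

For $t\le s$, the upper bounds follow from (2) and (6) with $\lambda_j\propto2^{j\max(\theta(t),0)/2}$.

For the lower bounds, choose an integer $p$ with $4p\ge t$. Let $\psi=\Delta^{2p}\phi$, where $\Delta$ is the Laplacian. Then $\int\psi=0$ and $\int\phi\psi=\|\Delta^p\phi\|_2^2>0$. Since $\psi_Q=w^{4p}\Delta^{2p}\phi_Q$, estimate (3) gives

$$\|\psi_Q\|_{H^{-t}}\le Cw^{4p}\|\phi_Q\|_{H^{4p-t}}\le Cw^{t+d/2}.$$

For a product kernel, $\bar\Theta=\bar\Phi\otimes\bar\Psi$, where the bars on the factors denote centering. We have $K^{-1}\sum_y\|\bar\Psi(y)\|^2\le1$ and, for $k_t$, $\|\int\psi_Q\bar\Phi\|\le C\|\psi_Q\|_{H^{-t}}$. Hence $\tau_i\le Cw^{2t-d}$, and Lemma 4 becomes

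$$\kappa^2\ge cNw^{2s-2t}\log^2(K/N).$$

Taking $i=0$ and $N=1$ gives $c\log^2K$. Taking the largest $i$ with $3\cdot2^{iD}\le K$, and $N=N_i$, gives $cK^{\theta(t)}$. If $t>s$, take $N=1$ and let $i\to\infty$. ∎

## Appendix D: Proof of Proposition 3

### D.1 Upper bound

Write $P=\mathcal D_S$, let $\hat P$ be the empirical law, and put $\hat B(g)=\int\ell_g\,d(\hat P_x\otimes\hat P_y-\hat P)$. Decompose

$$\hat P_x\otimes\hat P_y-P_x\otimes P_y=(\hat P_x-P_x)\otimes\hat P_y+P_x\otimes(\hat P_y-P_y).$$

Averaging $g\in\mathcal G$ over $y$ gives a member of the unit ball of $H^s$, an RKHS with bounded kernel. So the first term has expected $\mathcal G$-norm at most $C/\sqrt n$. Averaging over $x$ gives a member of $\mathcal G$, so the second term has norm at most $\|\hat P-P\|_{\mathcal G}$. By Lemma 1,

$$\mathbb E\sup_g|\hat B(g)-B(g)|\le C\,\mathbb E\|\hat P-P\|_{\mathcal G}+C/\sqrt n.\tag{10}$$

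Symmetrize and condition on the sample. At most $\min(K,n)$ actions appear in it. Apply Appendix B.1 to the model restricted to those actions. An RKHS ball of radius $r$ with kernel bounded by one has Rademacher average at most $r/\sqrt n$. This proves the upper bound for $\mathcal F$, and for $\mathcal F_m$ when $\alpha<d$.

When $\alpha>d$, sort the sample by action and apply Lemma 2 to the chain $g(\cdot,y_1)\le\dots\le g(\cdot,y_n)$. Choose $d/2<t<\alpha/2$. Put $q=2/(1-\theta(t))\in(1,2)$, with conjugate exponent $q'>2$. By (2), $\sum_{I\in\mathcal I_j}\|\delta_I\|_{H^t}^q\le C$.

Let $\Phi$ be the canonical feature map of $H^t$, which is bounded. The Hölder and Kahane–Khintchine inequalities give

$$\mathbb E_\sigma\sup_g\Big|\sum_{p=1}^n\sigma_pg(x_p,y_p)\Big|\le C\sum_j\Big(\sum_{I\in\mathcal I_j}\mathbb E_\sigma\Big\|\sum_{p\in I\cap[n]}\sigma_p\Phi(x_p)\Big\|^{q'}\Big)^{1/q'}\le C\sqrt n\sum_j2^{j(1/q'-1/2)}.$$

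The series converges, which gives the rate $n^{-1/2}$.

### D.2 Lower bound

Let $n'=\min(n,\lfloor K/2\rfloor)$, and choose the construction as follows.

- For $\mathcal F_m$ with $\alpha<d$, take the largest $i$ with $2^{iD}\le n'$, and $N=N_i$.
- For $\mathcal F_m$ with $\alpha>d$, take $i=0$ and $N=N_0=1$.
- For $\mathcal F$, take the unordered version with $N=n'$.

In each case $N\le n'$, $c/N\le w^d/S\le1/N$, and $a\sqrt{N/n}$ has the order of the claimed rate.

Let $\psi$ be the Haar function above, and put $\eta=\frac14\sqrt{N/n}$. For $\sigma\in\{-1,1\}^N$, define a policy $\pi_\sigma$. If $x$ lies in none of the cubes, it chooses a uniform action. Otherwise it chooses uniformly among the $S$ indices $b$ with $x\in Q_b$. It then plays $2b$ with probability $(1+\eta\sigma_b\psi_{Q_b}(x))/2$, and $2b-1$ otherwise.

Let $P_\sigma$ have uniform features and logging policy $1/(2K)+\pi_\sigma/2$, and let $B_\sigma$ be its selection bias. Since $\int\psi=0$, the target domain does not depend on $\sigma$.

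Suppose $\sigma$ and $\sigma'$ have Hamming distance $h$. Use (5) with $W_b=\{2b-1,2b\}$ and $z_b=2b-1$. Take for $A$ the larger of the sets $\{b:\sigma_b>\sigma'_b\}$ and $\{b:\sigma_b<\sigma'_b\}$. By Lemma 1,

$$\sup_g|B_\sigma(g)-B_{\sigma'}(g)|\ge\tfrac18\|P_\sigma-P_{\sigma'}\|_{\mathcal G}\ge c\,\eta ah\,w^d/S\ge c\,\eta ah/N.\tag{11}$$

If $h=1$, the two logging policies differ only on one cube and two actions. There they differ by $\eta/(2S)$, and both are at least $1/(8S)$. Therefore

$$\mathrm{KL}(P_\sigma^n\,\|\,P_{\sigma'}^n)\le n\chi^2(P_\sigma\,\|\,P_{\sigma'})\le4n\eta^2w^d/S\le\tfrac14.$$

By Pinsker's inequality, neighboring experiments have total variation distance at most $1/2$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then shows that every estimator of $\sigma$ has worst-case expected Hamming error at least $N/4$.

Given $\hat B$, estimate $\sigma$ by the nearest $B_\sigma$ in supremum distance. The triangle inequality and (11) give $R_n\ge c\eta a$, as required. ∎

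## Appendix E: Proof of Proposition 4

### E.1 The kernel penalty

Let $\Gamma=\mathrm{Id}-n^{-1}\mathbf 1\mathbf 1^\top$ be the $n\times n$ centering matrix. Then

$$\widehat{\mathrm{HSIC}}=\Big\|\frac1n\sum_{p,q}\Gamma_{pq}\,\bar\Phi(x_p)\otimes\bar\Psi(y_q)\Big\|.$$

Under $\nu$, the tensors in this sum are orthogonal in expectation, and each has second moment $V$. Thus $\mathbb E\,\widehat{\mathrm{HSIC}}^2=(n-1)V/n^2$. The first claim follows from (9).

### E.2 The empirical IPM

Changing one observation changes $\widehat{\mathrm{IPM}}$ by at most $3/n$, so its variance is at most $C/n$ by the Efron–Stein inequality. Since $B=0$, inequality (10) reduces the claim to a bound on $\mathbb E\|\hat P-\nu\|_{\mathcal F_m}$.

*Grouping actions.* Let $K_0=\min(K,\lfloor n^{s/(s+d)}\rfloor)$. Split $[K]$ into $K_0$ nonempty consecutive groups, each of probability at most $2/K_0$. Define $g^-\le g\le g^+$ by evaluating $g$ at the first and last action of each group. Then

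$$\Big|\int g\,d(\hat P-\nu)\Big|\le\max_\pm\Big|\int g^\pm\,d(\hat P-\nu)\Big|+\int(g^+-g^-)\,d\nu.$$

The last term vanishes if $K_0=K$. Otherwise it is at most $2/K_0\le C\sqrt{K_0^{d/s-1}/n}$, which is within the claimed bound.

Apply Lemma 2 to $g^\pm$, regarded as responses with $K_0$ actions. Now $2^j\le2K_0$, and each $I\in\mathcal I_j$ has probability at most $4\cdot2^{-j}$.

*Expanding in the features.* Take periodized, compactly supported orthonormal wavelets $(e_{im})$ of regularity greater than $s$, with the constant included in level $i=0$ (Giné and Nickl 2016, Chapter 4). Level $i$ contains at most $C2^{id}$ functions, and

$$\sum_m|e_{im}(x)|\le C2^{id/2},\qquad\sum_m\langle u,e_{im}\rangle^2\le C2^{-2is}\|u\|_{H^s}^2.$$

Expansions of $H^s$ functions converge uniformly because $s>d/2$.

Fix $(i,j)$. Consider the arrays $\beta_{Im}=\langle\delta_I,e_{im}\rangle$ and $X_{Im}=\int e_{im}1_I\,d(\hat P-\nu)$, indexed by $I\in\mathcal I_j$ and $m$. Put $T_{ij}=\sqrt n\,\mathbb E\sup_g|\langle\beta,X\rangle|$. We must bound $\sum_{i,j}T_{ij}$. Lemma 2 gives

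$$\|\beta\|_1\le C2^{id/2},\qquad\|\beta\|_2\le C2^{j/2-is}.$$

Since $x$ and $y$ are independent, $\mathbb EX_{Im}^2\le C2^{-j}/n$. By Cauchy–Schwarz,

$$T_{ij}\le C2^{i(d-s)/2}\,2^{(j-is)/2}.\tag{12}$$

When $is\le j$, we have $2^{id+j}\le(2K_0)^{1+d/s}\le Cn$. Rosenthal's inequality then gives

$$\mathbb EX_{Im}^6\le C\big[(2^{-j}/n)^3+2^{2id-j}/n^5\big]\le C(2^{-j}/n)^3.$$

Hence $\mathbb E\|X\|_6\le C2^{id/6-j/3}/\sqrt n$. Combining this with $\|\beta\|_{6/5}\le\|\beta\|_1^{2/3}\|\beta\|_2^{1/3}$ yields

$$T_{ij}\le C2^{i(d-s)/2}\,2^{(is-j)/6}\qquad(is\le j).\tag{13}$$

Use (13) when $is\le j$ and (12) otherwise. If $s>d$, summing over $j$ and then over $i$ gives a constant.

If $s\le d$, then for fixed $j$ the bound (13) increases geometrically in $i$, while (12) decreases geometrically. Thus $\sum_iT_{ij}\le C2^{j(d/s-1)/2}$. Summing over $2^j\le2K_0$ gives $C\log K$ when $s=d$, and $CK^{(d/s-1)/2}$ when $s<d$. ∎
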